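\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mO}{\mathbf{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tent}{tent}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Activation functions with a linear region: optimal initialisation bounds and networks of finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murray, Abrol and Tanner showed that an odd, bounded activation function which is linear on $[-a,a]$ approximately preserves correlations and achieves dynamical isometry when the bias variance $\sigma_b^2$ is small compared with $a^2$. With $y=\sigma_b^2/a^2$, they bounded the distance of the correlation function from the identity by $O(y^{1/3})$, at infinite width and for nonnegative correlations. We determine the best possible form of this bound, and of their bound on the Jacobian spectrum, for every $y$. Both optimal bounds are asymptotic to $2y\log(1/y)$. The order $y\log(1/y)$ persists for negative correlations, and for Lipschitz activations which are neither odd nor bounded. We then prove corresponding bounds for orthogonally initialised networks of every width $N\ge3$. Finally, we compute the limiting correlations at the critical depth $L\asymp1/(y\log(1/y))$ as the width diverges at an arbitrary rate. The infinite width prediction is correct if and only if $N/\log L\to\infty$.
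\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a fully connected network of width $N$ and depth $L$, whose preactivations $\vz^{(l)}\in\R^N$ satisfy
\begin{equation}\label{eq:net}
\vz^{(l+1)}=\mathbf W^{(l+1)}\phi(\vz^{(l)})+\mathbf b^{(l+1)},\qquad 0\le l<L,
\end{equation}
where the activation function $\phi$ acts entrywise. With random parameters, a deep network of this form can fail in two ways before training begins. It can forget the angles between its inputs \cite{Poole,Schoenholz,Hayou}, and its input-output Jacobian can be badly conditioned \cite{Saxe,Pennington17,Pennington18}. Murray, Abrol and Tanner \cite{MAT} showed that a single design choice addresses both. For their \emph{scaled-bounded} activations, which are linear on $[-a,a]$, both defects vanish in the infinite width model as $y=\sigma_b^2/a^2\to0$, where $\sigma_b^2$ is the bias variance. They conjectured that the conclusion extends to negative correlations and to unbounded activations, and asked how large $a$ must be at a given depth. They also pointed out that they had assumed, without proof, that the infinite width model describes orthogonal networks.

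Later work has taken three related directions. First, \cite{DKS,TAT,LNR} rescale an activation towards linearity so that the correlation function of the whole network has a nondegenerate limit, while \cite{Price,Dent} study shifted and clipped piecewise linear activations which induce sparsity. Second, the infinite width description of orthogonal networks has been justified at fixed depth, for the kernel in \cite{Huang,Martens} and for the Jacobian in \cite{CH,Pastur}. Third, finite width effects in orthogonal networks have been studied through expansions in $1/N$ \cite{Day,Guillen,Combette,Caesar}. To our knowledge, the bounds of \cite{MAT} remain the best available for their class, and no depth-uniform finite width version of them is known.

In this paper we replace these bounds by the exact optimal ones, remove the assumptions of oddness and boundedness, and prove finite width versions for the original class. In particular, correlations survive $L$ layers precisely when $a^2/\sigma_b^2\gg L\log L$. Summing the bound of \cite{MAT} over the layers gives the sufficient condition $a^2/\sigma_b^2\gg L^3$, and only at infinite width.

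Section \ref{sec:background} recalls the background and states our results. Section \ref{sec:mf} derives those at infinite width and Section \ref{sec:finite} those at finite width. The lemmas are proved in the appendices.

\section{Criteria for initialising deep networks}\label{sec:background}
Throughout, $Z,Z_1,Z_2$ are independent standard Gaussians, $\gamma$ is their density, $p(\alpha):=\Prob(|Z|>\alpha)$ and $u_+:=\max\{u,0\}$.

\subsection{Correlations in the forward pass}
Let the weights have variance $\sigma_w^2/N$ and the biases variance $\sigma_b^2$. In the infinite width, or mean field, model \cite{Poole,Schoenholz}, a layer sends the preactivation variance $q$ to $\sigma_w^2\E[\phi(\sqrt qZ)^2]+\sigma_b^2$. We call a triple $(\sigma_w^2,\sigma_b^2,q^*)$ of positive numbers \emph{critical} if
\begin{equation}\label{eq:critical}
q^*=\sigma_w^2\E[\phi(\sqrt{q^*}Z)^2]+\sigma_b^2,\qquad \sigma_w^2\E[\phi'(\sqrt{q^*}Z)^2]=1 .
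\end{equation}
Thus $q^*$ is a fixed point of the variance function and the network lies on the edge of chaos. A layer then sends the correlation $\rho$ between two inputs of variance $q^*$ to
\[
R(\rho):=\frac{\sigma_w^2}{q^*}\E\Big[\phi(\sqrt{q^*}Z_1)\,\phi\big(\sqrt{q^*}(\rho Z_1+\sqrt{1-\rho^2}Z_2)\big)\Big]+\frac{\sigma_b^2}{q^*}.
\]
The first criterion is that $R$, and its $L$-fold iterate $R^{\circ L}$, be close to the identity.

\subsection{Dynamical isometry in the backward pass}
Under \emph{orthogonal initialisation}, $\mathbf W^{(l)}=\sigma_w\mO^{(l)}$ with $\mO^{(l)}$ Haar distributed on the orthogonal group, and $\mathbf b^{(l)}\sim\mathcal N(0,\sigma_b^2\mathbf I)$. An input $\vx\in\R^N$ enters through a further Haar matrix, $\vz^{(0)}=\mO^{(0)}\vx$. All these matrices and vectors are independent. Let $\mJ:=\partial\vz^{(L)}/\partial\vx$ and $\mu_j:=\E[\phi'(\sqrt{q^*}Z)^{2j}]$. At a critical triple, the mean field spectrum of $\mJ^T\mJ$ has mean one and variance $L(\mu_2/\mu_1^2-1)$ \cite{Pennington18}. The second criterion is therefore that $\mu_2/\mu_1^2-1$ be small. This quantity is nonnegative by Jensen's inequality.

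\subsection{Contribution: optimal bounds, general tails and finite width}
\begin{definition}
Let $a,k>0$ and $K\ge1$. A function $\phi:\R\to\R$ is \textbf{centrally linear} with slope ratio $K$ if it is $Kk$-Lipschitz and $\phi(z)=kz$ on $[-a,a]$. It is \textbf{scaled-bounded} \cite{MAT} if moreover $K=1$, $\phi$ is odd, $|\phi|\le ak$, and $\phi$ is twice differentiable outside a finite set.
\end{definition}

The basic scaled-bounded example is the scaled hard tanh, $\mathrm{Shtanh}(z):=k\max\{-a,\min\{z,a\}\}$. With a critical triple we associate the ratios
\[
y:=\frac{\sigma_b^2}{a^2},\qquad \alpha:=\frac a{\sqrt{q^*}},\qquad \eps:=\frac{\sigma_b^2}{q^*}=y\alpha^2 .
\]
For scaled-bounded $\phi$, the main theorem of \cite{MAT} states that
\begin{equation}\label{eq:old}
\max_{\rho\in[0,1]}|R(\rho)-\rho|<\Big(\frac{8y}\pi\Big)^{1/3},\qquad \frac{\mu_2}{\mu_1^2}-1\le(1-p(\Lambda))^{-2}-1 .
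\end{equation}
Here $\Lambda$ solves $2\gamma(\Lambda)/\Lambda=2y\big(1+W_0(2/(\pi y^2))\big)$, with $W_0$ the Lambert function, so the second bound is asymptotic to $8y\log(1/y)$ as $y\to0$.

To state the optimal bounds, define
\[
Y_-(\alpha):=\frac{\E[(|Z|/\alpha-1)_+]}{1-p(\alpha)},\qquad
Y_+(\alpha):=\E\big[4(|Z|/\alpha-1)_++(|Z|/\alpha-2)_+^2\big].
\]
Both are continuous, strictly decreasing bijections of $(0,\infty)$. We write $\alpha_-(y)$ and $\alpha_+(y)$ for their inverses.

\begin{theorem}[optimal bounds]\label{thm:exact}
For every scaled-bounded activation and every critical triple,
\[
\max_{\rho\in[0,1]}|R(\rho)-\rho|=\eps,\qquad\max_{\rho\in[-1,1]}|R(\rho)-\rho|=2\eps,
\]
and
\begin{equation}\label{eq:exact}
y\,\alpha_-(y)^2\le\eps\le y\,\alpha_+(y)^2,\qquad \frac{\mu_2}{\mu_1^2}-1\le\frac{p(\alpha_-(y))}{1-p(\alpha_-(y))}.
\end{equation}
All three bounds are best possible for every $y>0$. Shtanh attains the first and the third, and the second is the supremum over the class. As $y\to0$, each of them is asymptotic to $2y\log(1/y)$, and
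\begin{equation}\label{eq:expansion}
\alpha_-(y)^2=2\log\tfrac1y-3\log\log\tfrac1y-\log(4\pi)+o(1),\qquad \alpha_+(y)^2=\alpha_-(y)^2+\log16+o(1).
\end{equation}
\end{theorem}

The identity for the maximum over $[0,1]$ is \cite[Lemma 3.3]{MAT}, and the new content is \eqref{eq:exact} with its optimality. It lowers the order of the first bound in \eqref{eq:old}, and lowers the second by an asymptotic factor of four. The next theorem assumes nothing about the tails of $\phi$ beyond the Lipschitz condition.

\begin{theorem}[general tails]\label{thm:general}
Let $\phi$ be centrally linear with slope ratio $K$, and not linear. Critical triples exist for every $\sigma_b^2>0$. At each of them, with $\eta:=2y\big(2+\max\{1,\log((K+1)^2/y)\}\big)$,
\[
0\le R(\rho)-\rho\le\eta(1-\rho)\quad\text{for all }\rho\in[-1,1],\qquad
\frac{\mu_2}{\mu_1^2}-1\le(K+1)^2\eta(1+\sqrt\eta)^2 .
\]
For every $K\ge1$, the leading constants of both upper bounds as $y\to0$ are best possible.
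\end{theorem}

The remaining results concern the random network \eqref{eq:net} itself. We take a scaled-bounded activation, orthogonal initialisation at a critical triple, and two inputs with $\|\vx\|_2^2=\|\tilde\vx\|_2^2=Nq^*$. Let $\hat\rho^{(l)}$ be the cosine of the angle between their preactivations at layer $l$.

\begin{theorem}[every width]\label{thm:width}
There are absolute constants $y_0,C>0$ such that, if $y\le y_0$, $N\ge3$ and $\tau:=L\eps\le1$, then
\[
\E\max_{l\le L}|\hat\rho^{(l)}-\hat\rho^{(0)}|\le C\Big(\tau+\sqrt{\tau/N}\Big),\qquad \frac1N\E\|\mJ^T\mJ-\mathbf I\|_F^2\le C\tau .
\]
Moreover, no singular value of $\mJ$ exceeds $(\sigma_wk)^L\in[1,e^\tau]$, and the expected proportion of singular values not exactly equal to $(\sigma_wk)^L$ is at most $C\tau$.
\end{theorem}

No relation between $N$ and $L$ is required, and $\tau\sim2Ly\log(1/y)$ by Theorem \ref{thm:exact}. When $\tau$ is of order one, we can identify the limit.

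\begin{theorem}[the critical depth]\label{thm:limit}
Consider a sequence of such networks, along which the activation may vary, with
\[
y\to0,\quad N\to\infty,\quad L\eps\to\tau\in(0,\infty),\quad \frac N{2\log L}\to\nu\in[0,\infty],\quad\frac{\sigma_w^2k^2-1}{\eps}\to\beta .
\]
Let $r_\star:=1/(\nu(1-e^{-1/\nu}))$, understood as $\infty$ if $\nu=0$ and as $1$ if $\nu=\infty$, and let
\[
F(t):=e^{\beta t}+\int_0^te^{\beta u}du,\qquad r(t):=\min\{F(t),r_\star\}.
\]
Then, in probability and uniformly over $0\le l\le L$,
\[
\frac{\|\vz^{(l)}\|_2^2}{Nq^*}-r(l\eps)\to0,\qquad 1-\hat\rho^{(l)}-(1-\hat\rho^{(0)})\exp\Big(-\int_0^{l\eps}\frac{dt}{r(t)}\Big)\to0 .
\]
\end{theorem}

The limit $\beta$ always exists along a subsequence and lies in $[0,1]$, with $\beta=1$ for Shtanh (Section \ref{sec:setup}). The mean field prediction corresponds to $r\equiv1$ (Corollary \ref{cor:depth}). Since $r_\star>1$ for every finite $\nu$, this prediction is correct exactly when $N/\log L\to\infty$.

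\section{Analysis of centrally linear activation functions}\label{sec:mf}
\subsection{Derivation of Theorems \ref{thm:exact} and \ref{thm:general}}
We first remove the scales from the problem. Given a centrally linear $\phi$ and $\alpha>0$, put
\[
f(z):=\frac\alpha{ak}\phi\Big(\frac{az}\alpha\Big),\qquad g(z):=z-f(z),\qquad m:=\E f'^2,\qquad Y_\phi(\alpha):=\frac{\E f'^2-\E f^2}{\alpha^2m}.
\]
Functions inside an expectation are evaluated at $Z$ unless stated otherwise. The function $f$ is $K$-Lipschitz, its nonlinear part $g$ vanishes on $[-\alpha,\alpha]$, and $m\ge1-p(\alpha)>0$. The four lemmas of this section are proved in Appendix \ref{app:mf}.

\begin{lemma}\label{lem:critical}
A triple with $q^*=a^2/\alpha^2$ is critical if and only if $\sigma_w^2k^2=1/m$ and $y=Y_\phi(\alpha)$. If $\phi$ is not linear, then $Y_\phi$ is continuous and maps $(0,\infty)$ onto $(0,\infty)$.
\end{lemma}

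At a critical triple the nonlinear part has to be small, whatever its shape. The reason is a Hardy inequality for functions vanishing on $[-\alpha,\alpha]$, which takes the place of both oddness and boundedness.

\begin{lemma}\label{lem:small}
At a critical triple, $\E g'^2-\E g^2=\eps m$, $\;\E g^2\le4ym$, $\;\E g'^2\le(\eps+4y)m$ and $\eps+4y\le\eta$.
\end{lemma}

These estimates pass to $R$ through its Hermite expansion. This is a standard device \cite{Daniely}, also used in \cite{DKS,TAT} to compare correlation functions with the identity.

\begin{lemma}\label{lem:corr}
At a critical triple, $R(\rho)-\rho$ is nonincreasing on $[-1,1]$ and lies between $0$ and $(\eps+4y)(1-\rho)$. If $\phi$ is odd, then $R(0)=\eps$, $R(-1)=2\eps-1$ and
\begin{equation}\label{eq:affine}
|R(\rho)-\eps-(1-\eps)\rho|\le4y\qquad\text{for all }\rho\in[-1,1].
\end{equation}
\end{lemma}

The last lemma identifies the extreme values of $Y_\phi$ over the scaled-bounded class. Its lower inequality occurs as an intermediate step in the proof of \cite[Lemma 3.4]{MAT}. The upper one is approached by activations which return to zero as fast as possible and then oscillate with small amplitude.

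\begin{lemma}\label{lem:envelope}
If $\phi$ is scaled-bounded, then $Y_-\le Y_\phi\le Y_+$. We have $Y_{\mathrm{Shtanh}}=Y_-$, and there are scaled-bounded $\phi_n$ with $Y_{\phi_n}\to Y_+$ pointwise. As $\alpha\to\infty$,
\[
Y_-(\alpha)\sim\frac{2\gamma(\alpha)}{\alpha^3}\sim\frac{p(\alpha)}{\alpha^2},\qquad Y_+(\alpha)\sim\frac{8\gamma(\alpha)}{\alpha^3}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Lemma \ref{lem:corr}, the two maxima are attained at $0$ and $-1$, and equal $\eps$ and $2\eps$. Lemmas \ref{lem:critical} and \ref{lem:envelope} give $Y_-(\alpha)\le y\le Y_+(\alpha)$, that is, $\alpha_-(y)\le\alpha\le\alpha_+(y)$. This bounds $\eps=y\alpha^2$. Since $f'^4\le f'^2$,
\[
\frac{\mu_2}{\mu_1^2}=\frac{\E f'^4}{m^2}\le\frac1m\le\frac1{1-p(\alpha)}\le\frac1{1-p(\alpha_-(y))},
\]
which completes \eqref{eq:exact}. For Shtanh we have $\alpha=\alpha_-(y)$, and each inequality in the last display is an equality.

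To see that the upper bound on $\eps$ is the supremum, take $0<\alpha'<\alpha_+(y)$. For large $n$ we have $Y_{\phi_n}(\alpha')>y\ge Y_{\phi_n}(\alpha_+(y))$. By continuity, $\phi_n$ has a critical triple with this $y$ and with $\alpha>\alpha'$.

Finally, if $y\sim A\gamma(\alpha)/\alpha^3$ as $\alpha\to\infty$, taking logarithms gives first $\alpha^2\sim2\log(1/y)$ and then
\[
\alpha^2=2\log\tfrac1y-3\log\log\tfrac1y+\log\frac{A^2}{16\pi}+o(1).
\]
The cases $A=2$ and $A=8$ give \eqref{eq:expansion}. Also $p(\alpha_-)\sim y\alpha_-^2$ by Lemma \ref{lem:envelope}, so all three bounds are asymptotic to $2y\log(1/y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Existence follows from Lemma \ref{lem:critical}, and the bounds on $R$ from Lemmas \ref{lem:small} and \ref{lem:corr}. As $1-f'^2=(1+f')g'$,
\[
\frac{\mu_2}{\mu_1^2}-1=\frac{\Var(f'^2)}{m^2}\le\frac{\E[(1-f'^2)^2]}{m^2}\le\frac{(K+1)^2\E g'^2}{m^2}\le\frac{(K+1)^2\eta}m .
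\]
The triangle inequality in $L^2$, applied to $1=f'+g'$, gives $1\le\sqrt m(1+\sqrt\eta)$. The bound on the moment ratio follows.

For sharpness, fix $\zeta\in(0,K]$ with $\zeta\ne1$, and let $\phi$ have slope $\zeta k$ outside $[-a,a]$. Then $\E g'^2=(1-\zeta)^2p(\alpha)$. By Lemma \ref{lem:critical} each $\alpha$ determines a critical triple, and by Lemma \ref{lem:small},
\[
\eps m\le(1-\zeta)^2p(\alpha)\le\eps m(1+4/\alpha^2).
\]
Let $\alpha\to\infty$. Then $m\to1$, so $\eps\sim(1-\zeta)^2p(\alpha)$, $y\to0$ and $\alpha^2\sim2\log(1/y)$. Consequently $R(0)=\eps\sim\eta$, and
\[
\frac{\mu_2}{\mu_1^2}-1=\frac{(1-\zeta^2)^2p(\alpha)(1-p(\alpha))}{m^2}\sim(1+\zeta)^2\eta .
\]
It remains to let $\zeta\to K$.
\end{proof}

\subsection{Discussion and practical consequences}
The one-layer estimates are accurate enough to describe every depth at once.

\begin{corollary}\label{cor:depth}
For a scaled-bounded activation at a critical triple, all $L\ge1$ and all $\rho\in[-1,1]$,
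\[
\big|1-R^{\circ L}(\rho)-(1-\eps)^L(1-\rho)\big|\le\frac4{\alpha_-(y)^2}.
\]
Let $y\to0$ and $L\to\infty$. If $a^2/\sigma_b^2\sim(2/\tau)L\log L$ with $\tau\in(0,\infty)$, then $R^{\circ L}(\rho)\to1-e^{-\tau}(1-\rho)$ uniformly. Moreover, $R^{\circ L}$ tends to the identity if and only if $a^2/(\sigma_b^2L\log L)\to\infty$.
\end{corollary}
\begin{proof}
By \eqref{eq:affine}, each layer multiplies $1-\rho$ by $1-\eps\in[0,1)$ and adds an error of at most $4y$. The accumulated error is at most $4y/\eps=4/\alpha^2$. This tends to zero with $y$, while $\eps\sim2y\log(1/y)$. In the first regime $L\eps\to\tau$. Convergence to the identity is equivalent to $Ly\log(1/y)\to0$, and hence to $yL\log L\to0$.
\end{proof}

This answers the question of \cite{MAT} on the size of the linear region. To retain a fraction $e^{-\tau}$ of the squared distances between inputs, one should take $a\sim\sigma_b\sqrt{2L\log L/\tau}$. The gain is visible at moderate parameter values. For $y=10^{-6}$, the first bound in \eqref{eq:old} is about $1.4\times10^{-2}$, whereas $\eta\approx3.4\times10^{-5}$ for $K=1$.

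Theorem \ref{thm:exact} also measures the influence of the tails, which was observed in \cite{MAT} to be small. At fixed $y$, Shtanh is the best scaled-bounded activation for correlations and the worst for the moment ratio. However, by \eqref{eq:expansion}, no choice of tails within the class changes $\eps$ by more than a factor $1+O(1/\log(1/y))$. Note also that the limiting correlation function is affine, unlike the limits obtained by shaping in \cite{TAT,LNR}.

\section{Networks of finite width}\label{sec:finite}
\subsection{Setup}\label{sec:setup}
The chance that a neuron leaves the linear region is exponentially sensitive to the length of the preactivation vector, so we do not compare the network with its mean field model layer by layer. Instead, we use the fact that a neuron outside the linear region removes length from the signal. The total length available for removal is limited, and this limits the number of such neurons.

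From now on $\phi$ is scaled-bounded and $N\ge3$. The letter $C$ denotes absolute constants, and $C_B$ constants depending only on $B$. Put $s:=\sigma_wk=m^{-1/2}$ and $\kappa:=s^2-1$, so that $0\le\kappa\le p(\alpha)/(1-p(\alpha))$. As $y\to0$ we have $\alpha\ge\alpha_-(y)\to\infty$ and $\eps\ge\alpha^2Y_-(\alpha)\sim p(\alpha)$. Hence $\kappa\le(1+o(1))\eps$ uniformly over the class, and $\kappa\sim\eps$ for Shtanh. The identity $Y_{\mathrm{Shtanh}}=Y_-$ can be rewritten as
\[
\E(Z^2-\alpha^2)_+=p(\alpha)+(1-p(\alpha))\alpha^2Y_-(\alpha).
\]
We may therefore fix an absolute $y_0$ such that $y\le y_0$ implies
\begin{equation}\label{eq:standing}
\alpha\ge1,\qquad\eps\le\tfrac12,\qquad\kappa\le2\eps,\qquad p(\alpha)\le2\eps,\qquad\E(Z^2-\alpha^2)_+\le3\eps ,
\end{equation}
and we assume that $y\le y_0$.

It is convenient to rotate with the weights. Let $Q_l:=\mO^{(l)}\cdots\mO^{(0)}$, $v_l:=Q_l^T\vz^{(l)}/\sqrt{q^*}$ and $\xi_l:=Q_{l+1}^T\mathbf b^{(l+1)}/\sigma_b$. Then \eqref{eq:net} becomes
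\begin{equation}\label{eq:rot}
v_{l+1}=s\,Q_l^Tf(Q_lv_l)+\sqrt\eps\,\xi_l,\qquad v_0=\vx/\sqrt{q^*}.
\end{equation}
By rotational invariance, the $Q_l$ are Haar, the $\xi_l$ are standard Gaussian, and all are independent. We write $\E_l$ for expectation conditional on $(Q_j,\xi_j)_{j<l}$, and mark quantities belonging to $\tilde\vx$ with a tilde. Set
\[
r_l:=\|v_l\|_2^2/N,\qquad c_l:=v_l^T\tilde v_l/N,
\]
so that $r_0=\tilde r_0=1$ and $\hat\rho^{(l)}=c_l/\sqrt{r_l\tilde r_l}$.

Let $\theta$ be one coordinate of a uniform point on the sphere of radius $\sqrt N$ in $\R^N$. Conditionally on the past, each coordinate of $Q_lv_l$ has the law of $\sqrt{r_l}\,\theta$. With $\psi(u):=u^2-f(u)^2$, define
\[
P(r):=\Prob(r\theta^2>\alpha^2),\qquad S(r):=\E(r\theta^2-\alpha^2)_+,\qquad H(r):=\E\psi(\sqrt r\theta).
\]
Thus $H_l:=H(r_l)$ is the expected squared length per neuron removed by the activation at layer $l$. The next two lemmas are proved in Appendix \ref{app:finite}.

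\begin{lemma}\label{lem:sphere}
The functions $S$ and $H$ are nondecreasing, $S$ is $1$-Lipschitz, and the following hold for $r>0$.
\begin{enumerate}
\item[(i)] $S(r)\le H(r)\le2S(r)$, $\;\E\psi(\sqrt r\theta)^2\le24rH(r)$ and $\E g(\sqrt r\theta)^2\le6rH(r)/\alpha^2$.
\item[(ii)] $S(1+A/N)\le3e^{(A+3)/2}\eps$ for all $A\ge0$.
\item[(iii)] $P(r)\le C(H(r)+\eps)$ for $r\in[4/5,5/4]$.
\item[(iv)] In the setting of Theorem \ref{thm:limit}, $H(r)/\eps\to0$ for fixed $r<r_\star$, and $H(r)/\eps\to\infty$ for fixed $r>r_\star$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:step}
Let $B>1$. On the event $r_l,\tilde r_l\in[1/B,B]$,
\begin{align}
r_{l+1}&=(1+\kappa)r_l+\eps-s^2H_l+X_l,\label{eq:r}\\
c_{l+1}&=(1+\omega_l)c_l+\eps+X_l'+e_l,\qquad \omega_l:=\kappa-s^2\Big(\frac{H_l}{2r_l}+\frac{\tilde H_l}{2\tilde r_l}\Big),\label{eq:c}
\end{align}
where $X_l,X_l',e_l$ are functions of $(Q_j,\xi_j)_{j\le l}$ satisfying $\E_lX_l=\E_lX_l'=0$ and
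\[
\E_lX_l^2\le C_B\frac{\eps+H_l}N,\qquad \E_lX_l'^2\le C_B\frac{\eps+H_l+\tilde H_l}N,\qquad\E_l|e_l|\le C_B\frac{H_l+\tilde H_l}{\alpha^2}.
\]
\end{lemma}

Given $B$, let $T$ be the smaller of $L$ and the first $l$ at which $r_l$ or $\tilde r_l$ lies outside $[1/B,B]$. This is a stopping time, and Lemma \ref{lem:step} applies for $l<T$.

\subsection{Derivation of Theorem \ref{thm:width}}
\begin{proof}
Take $B=5/4$.

\emph{Step 1: the total length removed.} We claim that
\begin{equation}\label{eq:budget}
\E\sum_{l<T}(H_l+\tilde H_l)\le C\tau .
\end{equation}
Let $A:=2C_B$, with $C_B$ from Lemma \ref{lem:step}, let $r^\circ:=1+A/N$, and let
\[
\Psi(r):=\int_{-\infty}^r\min\{1,N(u-1)_+/A\}\,du .
\]
Then $\Psi\ge0$ and $\Psi(1)=0$. The derivative $\Psi'$ takes values in $[0,1]$, is $(N/A)$-Lipschitz, and equals one on $[r^\circ,\infty)$. For $l<T$, \eqref{eq:standing} and \eqref{eq:r} give $\E_lr_{l+1}\le r_l-H_l+4\eps$. Expanding $\Psi$ about this conditional mean,
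\[
\E_l\Psi(r_{l+1})\le\Psi(\E_lr_{l+1})+\frac N{2A}\E_lX_l^2\le\Psi(r_l-H_l)+4\eps+\frac{\eps+H_l}4 .
\]
Lemma \ref{lem:sphere} gives $H_l/2\le S(r_l)\le S(r^\circ)+(r_l-r^\circ)_+$ and $S(r^\circ)\le C\eps$. Hence
\[
\Psi(r_l)-\Psi(r_l-H_l)\ge\min\{H_l,(r_l-r^\circ)_+\}\ge H_l/2-C\eps .
\]
Together these yield $\E_l\Psi(r_{l+1})\le\Psi(r_l)-H_l/4+C\eps$. Sum over $l<T$, take expectations, and use $\Psi(r_T)\ge0=\Psi(r_0)$. The same argument applies to $\tilde\vx$, and \eqref{eq:budget} follows.

\emph{Step 2: correlations.} Stop the processes $r_l-1$, $\tilde r_l-1$ and $c_l-c_0$ at $T$. By Lemma \ref{lem:step} and \eqref{eq:budget}, each is the sum of a process with expected total variation at most $C\tau$ and a martingale with second moment at most $C\tau/N$, both started at zero. By Doob's inequality, the maximum modulus of each has expectation at most $C(\tau+\sqrt{\tau/N})$.

Let $\mathcal E$ be the event that $r_T$ or $\tilde r_T$ lies outside $[4/5,5/4]$. Markov's inequality for the first part of the decomposition and Chebyshev's inequality for the second give $\Prob(\mathcal E)\le C\tau$. Outside $\mathcal E$ we have $T=L$ and
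\[
|\hat\rho^{(l)}-\hat\rho^{(0)}|\le C(|c_l-c_0|+|r_l-1|+|\tilde r_l-1|)\qquad\text{for }l\le L.
\]
On $\mathcal E$ the left side is at most $2$. This proves the correlation bound.

\emph{Step 3: the Jacobian.} Almost surely $\phi$ is differentiable at every preactivation, and
\[
s^{-L}\mJ=\mO^{(L)}D_{L-1}\mO^{(L-1)}\cdots D_0\mO^{(0)},\qquad D_l:=\operatorname{diag}f'(Q_lv_l).
\]
This is a contraction, and $1\le s^L\le e^{\kappa L/2}\le e^\tau$. Let $n$ be the number of pairs $(l,i)$ with $l<L$ and $|(Q_lv_l)_i|>\alpha$. Replacing the $D_l$ by $\mathbf I$ one at a time shows that $s^{-L}\mJ-Q_L$ has rank at most $n$. So $s^{-L}\mJ$ is isometric on a subspace of codimension at most $n$. Being a contraction, it has at most $n$ singular values different from one. By Lemma \ref{lem:sphere}(iii) and \eqref{eq:budget},
\[
\E\min\{1,n/N\}\le\Prob(\mathcal E)+\E\sum_{l<T}P(r_l)\le C\tau .
\]
Finally, $N^{-1}\|\mJ^T\mJ-\mathbf I\|_F^2\le(e^{2\tau}-1)^2+e^{4\tau}\min\{1,n/N\}$, which has expectation at most $C\tau$ for $\tau\le1$.
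\end{proof}

\subsection{Derivation of Theorem \ref{thm:limit}}
By Lemma \ref{lem:sphere}(iv), the activation acts on $r_l$ as a reflecting barrier at $r_\star$. We make this precise with the last-exit argument familiar from Skorokhod's reflection problem.

\begin{proof}
Take $B=F(\tau)+1$. Constants in this proof may depend on $\tau$. Call a random sequence $(x_l)$ \emph{negligible} if $\max_{n\le T}|\sum_{l<n}x_l|\to0$ in probability.

\emph{Step 1: the error terms.} Summing \eqref{eq:r} over $l<T$ and using $r_T\ge0$ gives
\[
\E\sum_{l<T}H_l\le1+(2B+1)L\eps=O(1),
\]
and likewise for $\tilde H_l$. Since $N,\alpha\to\infty$, Lemma \ref{lem:step} and Doob's inequality show that $X_l$, $\tilde X_l$, $X'_l$ and $e_l$ are negligible. Also, $\sum_{l<T}|\omega_l|$ is bounded in probability.

\emph{Step 2: lengths.} As $\kappa=\beta\eps+o(\eps)$, we can write \eqref{eq:r} as
\begin{equation}\label{eq:r2}
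r_{l+1}=r_l+\eps(\beta r_l+1)-s^2H_l+x_l\qquad(l<T),
\end{equation}
with $x_l$ negligible. Here $H_l\le2S(B)\le2B^2\E\theta^4/\alpha^2=o(1)$, because $\E\theta^4\le3$. Fix $\delta\in(0,1)$. With probability tending to one, every sum of $x_l$ over an interval of indices below $T$ has modulus at most $\delta$. We work on this event, and let $n\le T$ and $d_l:=r_l-r(l\eps)$.

For the upper bound, recall that $F'=\beta F+1$ and $F(0)=1$. Dropping $H_l\ge0$ from \eqref{eq:r2} and applying Gronwall's inequality gives $r_n\le F(n\eps)+C\delta+o(1)$. Suppose now that $r_n>r_\star+\delta$, and let $j<n$ be the last index with $r_j\le r_\star+\delta$. For $j<l<n$, Lemma \ref{lem:sphere}(iv) gives $H_l\ge H(r_\star+\delta)\ge\eps(\beta B+1)$ far enough along the sequence. Summing \eqref{eq:r2} from $j$ to $n-1$ then gives $r_n\le r_\star+2\delta+o(1)$. In all cases, therefore, $d_n\le C\delta+o(1)$.

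For the lower bound, suppose that $d_n<-\delta$, and let $j<n$ be the last index with $d_j\ge-\delta$. For $j<l<n$ we have $r_l\le\min\{B,r_\star-\delta\}$, so $H_l=o(\eps)$ uniformly by Lemma \ref{lem:sphere}(iv). Moreover $H_j=o(1)$, and
\[
r((l+1)\eps)-r(l\eps)\le\eps(\beta r(l\eps)+1)+O(\eps^2).
\]
Summing \eqref{eq:r2} from $j$ to $n-1$ gives $d_n\ge-2\delta-o(1)-\beta\eps\sum_{l<n}|d_l|$.

The two bounds and Gronwall's inequality yield $\max_{n\le T}|d_n|\le C\delta+o(1)$. As $\delta$ is arbitrary, this maximum tends to zero in probability, and the same holds for $\tilde\vx$. The values $r(l\eps)$ lie in $[1,F(\tau)+o(1)]$, away from the endpoints of $[1/B,B]$. Hence $\Prob(T=L)\to1$, which proves the first assertion.

\emph{Step 3: correlations.} Let $\bar r_l:=(r_l+\tilde r_l)/2$. Averaging \eqref{eq:r} over the two inputs gives
\begin{equation}\label{eq:rbar}
\bar r_{l+1}=(1+\omega_l)\bar r_l+\eps+\bar x_l,
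\end{equation}
where $\bar x_l$ differs from $(X_l+\tilde X_l)/2$ by at most $C|r_l-\tilde r_l|(H_l+\tilde H_l)$. By Steps 1 and 2, $\bar x_l$ is negligible. Put
\[
h_l:=(1-\hat\rho^{(0)})\exp\Big(-\int_0^{l\eps}\frac{dt}{r(t)}\Big),\qquad\Delta_l:=(1-h_l)\bar r_l-c_l ,
\]
so that $\Delta_0=0$. From \eqref{eq:c} and \eqref{eq:rbar},
\[
\Delta_{l+1}=(1+\omega_l)\Delta_l+(1-h_l)\bar x_l-\big[(h_{l+1}-h_l)\bar r_{l+1}+\eps h_l\big]-X_l'-e_l .
\]
The sequence $h_l$ is bounded and monotone, so $(1-h_l)\bar x_l$ is negligible by summation by parts. By Step 2 the bracket is $o(\eps)$ in probability, uniformly over $l<T$, so it too is negligible. Gronwall's inequality now bounds $\max_{l\le T}|\Delta_l|$ by $\exp(\sum_{l<T}|\omega_l|)$ times a quantity tending to zero in probability. Since $\bar r_l/\sqrt{r_l\tilde r_l}\to1$ uniformly, we conclude that $\max_{l\le L}|1-h_l-\hat\rho^{(l)}|\to0$ in probability.
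\end{proof}

Together, the two finite width theorems show that the threshold for $a$ does not depend on how fast the width grows.

\begin{corollary}
Let $y\to0$ and $N,L\to\infty$, with $\hat\rho^{(0)}<1$ fixed. Then $\max_{l\le L}|\hat\rho^{(l)}-\hat\rho^{(0)}|\to0$ in probability if and only if $a^2/(\sigma_b^2L\log L)\to\infty$.
\end{corollary}
\begin{proof}
As in Corollary \ref{cor:depth}, the condition is equivalent to $L\eps\to0$. It is sufficient by Theorem \ref{thm:width}. If it fails, then $L\eps\ge\tau$ along a subsequence, for some $\tau>0$. Along a further subsequence, Theorem \ref{thm:limit} applies to the first $\lfloor\tau/\eps\rfloor$ layers and gives a limiting correlation strictly larger than $\hat\rho^{(0)}$.
\end{proof}

\section{Conclusion and open problems}
For scaled-bounded activations, the optimal one-layer bounds on the correlation function and on the moment ratio are both asymptotic to $2y\log(1/y)$. The same order holds for arbitrary Lipschitz tails. The resulting rule $a^2\gg\sigma_b^2L\log L$ suffices for scaled-bounded orthogonal networks of any width $N\ge3$, and at the critical scale their mean field description is accurate exactly when $N\gg\log L$.

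Several questions remain. We have not optimised the constants in Theorem \ref{thm:width}, nor found the limiting Jacobian spectrum when $N\asymp\log L$. Theorem \ref{thm:general} holds at every critical triple but does not assert that $q^*$ is attracting, so a finite width version for general tails may need a further hypothesis. Finally, all our results concern initialisation, and we make no claim about training.

\begin{thebibliography}{99}
\bibitem{Poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
\bibitem{Schoenholz} S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
\bibitem{Hayou} S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
\bibitem{Saxe} A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
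\bibitem{Pennington17} J. Pennington, S. Schoenholz and S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. NeurIPS, 2017.
\bibitem{Pennington18} J. Pennington, S. Schoenholz and S. Ganguli. The emergence of spectral universality in deep networks. AISTATS, 2018.
\bibitem{MAT} M. Murray, V. Abrol and J. Tanner. Activation function design for deep networks: linearity and effective initialisation. arXiv:2105.07741, 2021.
\bibitem{DKS} J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.
\bibitem{TAT} G. Zhang, A. Botev and J. Martens. Deep learning without shortcuts: shaping the kernel with tailored rectifiers. ICLR, 2022.
\bibitem{LNR} M. Li, M. Nica and D. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS, 2022.
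\bibitem{Price} I. Price et al. Deep neural network initialization with sparsity inducing activations. arXiv:2402.16184, 2024.
\bibitem{Dent} E. Dent and J. Tanner. How controlling the variance can improve training stability of sparsely activated DNNs and CNNs. arXiv:2602.05779, 2026.
\bibitem{Huang} W. Huang, W. Du and R. Y. D. Xu. On the neural tangent kernel of deep networks with orthogonal initialization. IJCAI, 2021.
\bibitem{Martens} J. Martens. On the validity of kernel approximations for orthogonally-initialized neural networks. arXiv:2104.05878, 2021.
\bibitem{CH} B. Collins and T. Hayase. Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case. Comm. Math. Phys., 2023.
\bibitem{Pastur} L. Pastur. Eigenvalue distribution of large random matrices arising in deep neural networks: orthogonal case. J. Math. Phys., 2022.
\bibitem{Day} H. Day, Y. Kahn and D. Roberts. Feature learning and generalization in deep networks with orthogonal weights. arXiv:2310.07765, 2023.
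\bibitem{Guillen} M. Guillen and J. Gerken. Criticality and saturation in orthogonal neural networks. arXiv:2605.06563, 2026.
\bibitem{Combette} A. Combette, N. Pustelnik and A. Venaille. Correlation flow governs learning at criticality. arXiv:2608.08350, 2026.
\bibitem{Caesar} A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.
\bibitem{Daniely} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.
\end{thebibliography}

\appendix
\section{Supporting lemmas}
The first lemma is classical; see for example \cite{Daniely}.

\begin{lemma}\label{lem:hermite}
Let $f$ be Lipschitz, with coefficients $\hat f_n$ in the orthonormal Hermite basis. Then $\E f'=\E[Zf]=\hat f_1$, $\;\E f'^2=\sum_nn\hat f_n^2$, and for $\rho\in[-1,1]$,
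\[
\E\big[f(Z_1)f(\rho Z_1+\sqrt{1-\rho^2}Z_2)\big]=\sum_{n\ge0}\hat f_n^2\rho^n .
\]
\end{lemma}

The second is proved by the usual ground state method for Hardy inequalities.

\begin{lemma}\label{lem:hardy}
Let $\alpha\ge0$, and let $g$ be Lipschitz and vanish on $[-\alpha,\alpha]$. Then
\[
\E g'^2-\E g^2=\E[(g'-g/Z)^2]\ge\frac{\alpha^2}4\E g^2 .
\]
\end{lemma}
\begin{proof}
On $(\alpha,\infty)$ let $w(z):=1/(z-\alpha)+\alpha/2$. A direct calculation gives
\[
w^2+w'-zw=-1-\frac{\alpha^2}4-\frac{\alpha(z-\alpha)}2 .
\]
As $g(z)/(z-\alpha)$ is bounded, $wg^2\gamma$ vanishes at both endpoints. Integrating the cross term by parts,
\[
\int_\alpha^\infty(g'-wg)^2\gamma\,dz=\int_\alpha^\infty\Big[g'^2-\Big(1+\frac{\alpha^2}4+\frac{\alpha(z-\alpha)}2\Big)g^2\Big]\gamma\,dz .
\]
Adding the same identity for $g(-z)$ gives $\E g'^2\ge(1+\alpha^2/4)\E g^2$. The same calculation with $\alpha$ replaced by $0$ gives the stated equality.
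\end{proof}

\section{Section \ref{sec:mf} proofs}\label{app:mf}
\subsection{Lemma \ref{lem:critical}}
\begin{proof}
We have $\phi(\sqrt{q^*}z)=k\sqrt{q^*}f(z)$. The second equation in \eqref{eq:critical} therefore reads $\sigma_w^2k^2m=1$. Given this, the first reads $1=\E f^2/m+y\alpha^2$, which is $y=Y_\phi(\alpha)$.

The function $Y_\phi$ is unchanged when $\phi$ is replaced by $\phi(a\,\cdot)/(ak)$, so we may take $a=k=1$. Since $f(0)=0$, the equality in Lemma \ref{lem:hardy} applies to $f$ and gives
\[
Y_\phi(\alpha)=\frac1{\alpha m}\int_\R\Big(\phi'(u)-\frac{\phi(u)}u\Big)^2\gamma(\alpha u)\,du,\qquad m=\alpha\int_\R\phi'(u)^2\gamma(\alpha u)\,du .
\]
Continuity follows by dominated convergence. If the first integral vanished, $\phi(u)/u$ would be constant on each half-line, and hence equal to one. So for nonlinear $\phi$ this integral is positive. It increases as $\alpha$ decreases, and $m\le K^2$, so $Y_\phi(\alpha)\to\infty$ as $\alpha\to0$. Finally, $Y_\phi(\alpha)\le\alpha^{-2}\to0$ as $\alpha\to\infty$.
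\end{proof}

\subsection{Lemma \ref{lem:small}}
\begin{proof}
Substitute $f=z-g$ into $\eps m=\E f'^2-\E f^2$. The cross terms cancel because $\E g'=\E[Zg]$, leaving $\eps m=\E g'^2-\E g^2$. Lemma \ref{lem:hardy} gives $\E g^2\le4\eps m/\alpha^2=4ym$, and so $\E g'^2\le(\eps+4y)m$. Next, $|g'|\le K+1$ and $g'=0$ on $(-\alpha,\alpha)$, whence
\[
y\alpha^2(1-p(\alpha))\le\eps m\le\E g'^2\le(K+1)^2p(\alpha).
\]
Recall that $p(\alpha)\le e^{-\alpha^2/2}$. If $\alpha^2\ge2$, then $\alpha^2(1-p(\alpha))\ge1$, and it follows that $y\le(K+1)^2e^{-\alpha^2/2}$. In every case $\alpha^2\le2\max\{1,\log((K+1)^2/y)\}$, which is the inequality $\eps+4y\le\eta$.
\end{proof}

\subsection{Lemma \ref{lem:corr}}
\begin{proof}
Let $\lambda_n:=\hat f_n^2/m$. By Lemmas \ref{lem:hermite} and \ref{lem:critical},
\[
R(\rho)=\eps+\sum_n\lambda_n\rho^n,\qquad\sum_n\lambda_n=1-\eps,\qquad\sum_nn\lambda_n=1 .
\]
Therefore
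\[
R(\rho)-\rho=\sum_{n\ge2}\lambda_n\big[n(1-\rho)-(1-\rho^n)\big].
\]
Each bracket is nonincreasing on $[-1,1]$, vanishes at $\rho=1$, and is at most $n(1-\rho)$. The first assertion follows, since by Lemma \ref{lem:small},
\[
\sum_{n\ge2}n\lambda_n=\frac{\Var(f')}m\le\frac{\E g'^2}m\le\eps+4y .
\]
If $\phi$ is odd, then $\lambda_n=0$ for even $n$, which gives the values of $R(0)$ and $R(-1)$. For odd $n\ge3$ we have $|\rho^n-\rho|\le1$ and $\hat f_n=-\hat g_n$. Hence
\[
|R(\rho)-\eps-(1-\eps)\rho|=\Big|\sum_{n\ge3}\lambda_n(\rho^n-\rho)\Big|\le\frac{\E g^2}m\le4y.\qedhere
\]
\end{proof}

\subsection{Lemma \ref{lem:envelope}}
\begin{proof}
Take $a=k=1$ and $V:=|Z|/\alpha$, so that $Y_\phi(\alpha)=\E V^2-\E\phi(V)^2/m$. For $u\ge0$ let $\tent(u):=\min\{u,(2-u)_+\}$. The conditions on $\phi$ imply
\[
\tent(u)\le|\phi(u)|\le\min\{u,1\},\qquad1-p(\alpha)\le m\le1 .
\]
Shtanh attains both the upper bound on $|\phi|$ and the lower bound on $m$, so $Y_\phi\ge Y_{\mathrm{Shtanh}}$. The Gaussian integrals
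\[
\E\min\{Z^2,\alpha^2\}=1-p(\alpha)-2\alpha\gamma(\alpha)+\alpha^2p(\alpha),\qquad\E(|Z|-\alpha)_+=2\gamma(\alpha)-\alpha p(\alpha)
\]
show that $Y_{\mathrm{Shtanh}}=Y_-$. In the other direction, $Y_\phi(\alpha)\le\E[V^2-\tent(V)^2]=Y_+(\alpha)$, because $u^2-\tent(u)^2=4(u-1)_++(u-2)_+^2$.

Let $\phi_n$ be the odd function which equals $\tent(u)$ on $[0,2]$, equals $\operatorname{dist}(u,n^{-1}\mathbb Z)$ on $[2,n+2]$, and vanishes beyond $n+2$. It is scaled-bounded. As $n\to\infty$, $\phi_n\to\tent$ uniformly on $[0,\infty)$ and $|\phi_n'|\to1$ almost everywhere. Hence $Y_{\phi_n}(\alpha)\to Y_+(\alpha)$.

The asymptotics follow from $p(\alpha)\sim2\gamma(\alpha)/\alpha$, from $\E(|Z|-2\alpha)_+^2=O(\gamma(2\alpha))$, and from
\[
\E(|Z|-\alpha)_+=2\gamma(\alpha)\int_0^\infty ue^{-\alpha u-u^2/2}du\sim\frac{2\gamma(\alpha)}{\alpha^2}.\qedhere
\]
\end{proof}

\section{Section \ref{sec:finite} proofs}\label{app:finite}
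\subsection{Lemma \ref{lem:sphere}}
\begin{proof}
The function $\psi$ is even and vanishes on $[0,\alpha]$. For $u>\alpha$ we have $|f(u)|\le\alpha$, and so $\psi'=2u-2ff'\in[0,4u]$ almost everywhere. Thus $\psi$ is nondecreasing in $|u|$, and
\begin{equation}\label{eq:pointwise}
(u^2-\alpha^2)_+\le\psi(u)\le2(u^2-\alpha^2)_+,\qquad|g(u)|\le2(|u|-\alpha)_+\le\frac{(u^2-\alpha^2)_+}\alpha .
\end{equation}
In particular $H$ is nondecreasing. The function $S$ is nondecreasing, and is $1$-Lipschitz since $\E\theta^2=1$.

The variable $\theta$ has density $\Gamma_N(1-z^2/N)^{(N-3)/2}$ on $z^2<N$, where
\[
\Gamma_N=\frac{\Gamma(N/2)}{\sqrt{\pi N}\,\Gamma((N-1)/2)}\le\frac1{\sqrt{2\pi}},\qquad\Gamma_N\to\frac1{\sqrt{2\pi}} .
\]
Integration by parts gives, for locally Lipschitz $h$,
\begin{equation}\label{eq:stein}
\E[\theta h(\theta)]=\E\Big[\frac{N-\theta^2}{N-1}h'(\theta)\Big].
\end{equation}
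Put $t:=\alpha/\sqrt r$. Direct integration gives
\begin{equation}\label{eq:cap}
P(r)\le\frac1t\E[|\theta|\mathbf 1_{|\theta|>t}]=\frac{2N\Gamma_N}{(N-1)t}\Big(1-\frac{t^2}N\Big)_+^{(N-1)/2}.
\end{equation}

(i) Apply \eqref{eq:stein} to $h(z)=(z^2-t^2)_+^2/z$. Here $h'(z)\le4(z^2-t^2)_+$, and the weight in \eqref{eq:stein} lies in $[0,3/2]$. After multiplying by $r^2$ we obtain
\begin{equation}\label{eq:second}
\E(r\theta^2-\alpha^2)_+^2\le6rS(r).
\end{equation}
Together with \eqref{eq:pointwise}, this proves (i).

(ii) Let $r=1+A/N$. The density of $\sqrt r\theta$ is supported on $u^2\le Nr$, where it is at most
\[
\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(N-3)u^2}{2Nr}\Big)=\gamma(u)\exp\Big(\frac{(A+3)u^2}{2Nr}\Big)\le e^{(A+3)/2}\gamma(u).
\]
Now use the last inequality in \eqref{eq:standing}.

(iii) Apply \eqref{eq:stein} to $h(z)=\operatorname{sign}(z)(|z|-t)_+$. This gives
\[
\frac{S(r)}r\ge\E[|\theta|(|\theta|-t)_+]=\frac{(N-t^2)P(r)-S(r)/r}{N-1},
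\]
that is, $(1-t^2/N)P(r)\le S(r)/r$. This settles the case $t^2\le N/2$. If $t^2\ge N$, then $P(r)=0$. In the remaining case, use \eqref{eq:cap} and the inequality $1-w\le4^{-w}$, valid for $w\ge1/2$. We obtain $P(r)\le C2^{-t^2}\le C2^{-4\alpha^2/5}$. Since $\frac45\log2>\frac12$, this is at most $Cp(\alpha)$, and $p(\alpha)\le2\eps$.

(iv) By \eqref{eq:expansion}, $\log L\sim\log(1/\eps)\sim\alpha^2/2$. Hence $N/\alpha^2\to\nu$. Integrating the density of $\theta$ over $[t,t+1]$ gives, for $N>3$,
\[
P(r)\ge2\Gamma_N\big(1-(t+1)^2/N\big)_+^{(N-3)/2}.
\]
Combining this with \eqref{eq:cap}, and noting that $t\to\infty$, we find
\[
\frac{\log P(r)}{\log\eps}\to I(r):=\begin{cases}\infty,&\nu r\le1,\\-\nu\log\big(1-\frac1{\nu r}\big),&1<\nu r<\infty,\\1/r,&\nu=\infty,\end{cases}
\]
where $\log0=-\infty$. We have $I(r)>1$ for $r<r_\star$ and $I(r)<1$ for $r>r_\star$. So $P(r)/\eps$ tends to $0$ in the first case and to $\infty$ in the second.

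By the Cauchy--Schwarz inequality and \eqref{eq:second}, $S(r)^2\le6rS(r)P(r)$. Thus $H(r)\le12rP(r)$, which proves the claim for $r<r_\star$. If $r>r_\star$, choose $r'\in(r_\star,r)$ and use $H(r)\ge S(r)\ge\alpha^2(r/r'-1)P(r')$.
\end{proof}

\subsection{Lemma \ref{lem:step}}
\begin{proof}
We condition on $(Q_j,\xi_j)_{j<l}$ and drop the index $l$. Write $\langle u,v\rangle:=u^Tv/N$ and $|u|^2:=\langle u,u\rangle$, and recall that $s^2\le2$. With $w:=Q^Tg(Qv)$, equation \eqref{eq:rot} reads $v_{l+1}=s(v-w)+\sqrt\eps\,\xi$. Let $U:=Qv$ and
\[
\hat H:=\frac1N\sum_{i=1}^N\psi(U_i)=r-|v-w|^2=2\langle v,w\rangle-|w|^2 .
\]
Then $\hat H\ge0$ and $\E\hat H=H$. By Lemma \ref{lem:sphere}(i), $\E|w|^2\le6rH/\alpha^2$.

We bound the variance of $\hat H$ by an elementary case of negative association \cite{JP}. The coordinate $U_2$ equals $(Nr-U_1^2)^{1/2}$ times a variable independent of $U_1$. Hence $\E[\psi(U_2)\mid U_1]$ is nonincreasing in $|U_1|$, while $\psi(U_1)$ is nondecreasing in $|U_1|$. By Chebyshev's association inequality, $\operatorname{Cov}(\psi(U_1),\psi(U_2))\le0$. The coordinates are exchangeable, so
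\[
\Var\hat H\le\frac{\E\psi(U_1)^2}N\le\frac{24rH}N .
\]

The terms of $c_{l+1}$ which involve the bias are
\[
s\sqrt\eps\,\langle v-w+\tilde v-\tilde w,\xi\rangle+\eps|\xi|^2 .
\]
Their sum has mean $\eps$. Its variance is at most $C_B\eps/N$, because $|v-w|^2\le r$ and $|\tilde v-\tilde w|^2\le\tilde r$. The same holds for the bias terms of $r_{l+1}$, whose remaining part is $s^2(r-\hat H)$. This proves \eqref{eq:r}.

The remaining part of $c_{l+1}$ is $s^2\big(c-\langle w,\tilde v\rangle-\langle\tilde w,v\rangle+\langle w,\tilde w\rangle\big)$. Write $\tilde v=(c/r)v+v^\perp$, with $v^\perp$ orthogonal to $v$, and note that $|c/r|\le B$. Then
\[
\langle w,\tilde v\rangle=\frac{cH}{2r}+\Big[\frac c{2r}(\hat H-H)+\langle g(U),Qv^\perp\rangle\Big]+\frac c{2r}|w|^2 .
\]
Given $U$, the vector $Qv^\perp$ is uniform on a sphere in the hyperplane orthogonal to $U$. So $\langle g(U),Qv^\perp\rangle$ has mean zero and second moment at most $\tilde r\,\E|w|^2/(N-1)$. The bracket is therefore centred, with variance at most $C_BH/N$. The term $\langle\tilde w,v\rangle$ is treated in the same way. Collecting the centred terms into $X_l'$ gives \eqref{eq:c} with
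\[
e_l=s^2\Big(\langle w,\tilde w\rangle-\frac c{2r}|w|^2-\frac c{2\tilde r}|\tilde w|^2\Big).
\]
Finally, $\E|e_l|\le C_B\E(|w|^2+|\tilde w|^2)\le C_B(H+\tilde H)/\alpha^2$.
\end{proof}

\end{document}
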